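# Dimension-Free Minimax Rates of Distributed Smooth Convex Resource Allocation on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how fast the resource allocation problem (RAP) with smooth convex costs can be solved on a given network, rather than on the worst network with a given spectral gap. The network is known in advance, each agent makes one gradient query per round, and the final allocation must be exactly feasible. First, for every horizon and every network, including directed and time-varying ones, one semidefinite program determines the minimax error of randomized distributed algorithms up to an absolute constant. Its dual solution gives a linear inertial algorithm, which may use long messages, and its primal solutions give hard instances. Second, on a fixed strongly connected network with $n$ agents, diameter $D$ and root-mean-square distance $\bar D$, an explicit inertial algorithm sends at most two vectors per link and round. It reaches accuracy $\varepsilon$ in $O(\bar D/\sqrt\varepsilon+D\log 2D)$ rounds for convex costs, and in $O((D+\bar D\sqrt\kappa)\log(1/\varepsilon))$ rounds for condition number $\kappa\ge2$. On every such network, both bounds are optimal within a factor $O(\log n)$ as $\varepsilon\to0$. The algorithms work for any number of resource types. The lower bounds require this number to be large.**

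***Index Terms*—Distributed inertial algorithms, resource allocation, minimax rate, directed networks, semidefinite programming.**

## I. Introduction

In the resource allocation problem (RAP), a group of agents divides a fixed supply so as to minimize the sum of their private costs. Economic dispatch is a standard example. Each agent hears only from its neighbors, so the speed of an algorithm is limited both by the costs and by the network. This article determines how the two limits combine.

### A. Literature Review

The related work concerns **accelerated distributed algorithms** and **exact complexity of first-order methods**. Let $\kappa$ be the condition number of the costs, and let $\chi=\lambda_{\max}/\lambda_2$ be that of an undirected graph Laplacian $L$.

For accelerated distributed algorithms: Zhao, Liao and He [1] substituted $x=x^0+Lz$ and applied inertial dynamics to $z$. They obtained the rate $O(1/k^2)$ for convex costs. For strongly convex costs their rate amounts to $O(\chi\sqrt\kappa\log(1/\varepsilon))$ rounds. Scaman et al. [2] established the complexity $\sqrt{\chi\kappa}\log(1/\varepsilon)$ for consensus optimization, and Yarmoshik et al. [3] did so for coupled constraints. Further work covers mixed constraints [4], [5], directed networks [6] and changing networks [7], [8].

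These spectral bounds are called optimal when, for each $\chi$, some network forces them. A diameter bound valid on every graph appears in [2]. However, it uses the condition number of the sum of the costs, which allows two agents to carry almost all the curvature. Tyurin [9] studies a different model, with bandwidth constraints.

For exact complexity: Drori and Teboulle [10] expressed the worst case of a fixed method as a semidefinite program (SDP). Kim and Fessler [11] and Drori [12] then determined the minimax error of centralized smooth convex minimization. Drori and Taylor showed how to extract methods from dual solutions [13] and how to build hard functions from interpolation data [14]. Colla and Hendrickx [15] used SDPs to analyze given decentralized methods. Woodworth et al. [16] bounded the complexity of parallel stochastic optimization through the depth and size of a dependency graph.

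### B. Motivations

The rate $O(1/k^2)$ is described as optimal in [1], but its constant depends on the network. A designer who has a particular network wants to know the best error attainable on that network, and an algorithm attaining it. A lower bound on a different graph with the same spectral gap answers neither question. To our knowledge, no such characterization was available for RAP, even for fixed undirected graphs. It turns out that both the spectral bound and the diameter bound can overestimate the complexity by a power of $n$.

### C. Statement of Contributions

- For every network and horizon, we give an SDP whose value determines the dimension-free minimax error for smooth convex costs within an absolute constant (Theorems 1 and 2). The lower bound covers nonlinear and randomized algorithms with unlimited messages. The upper bound is attained by a linear method, the distributed causal inertial algorithm (DCIA).
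- For fixed strongly connected networks, we give a distributed string inertial algorithm (DSIA) with short messages (Theorem 3). The diameter enters its complexity additively, and the accelerated term is multiplied only by the root-mean-square distance.
- On every fixed strongly connected network, DSIA is optimal within $O(\log n)$ at high accuracy and in high dimension, for both convex and strongly convex costs (Theorem 4 and Table I).

**TABLE I. Rounds divided by $\log(1/\varepsilon)$, for strongly convex costs**

| Algorithm | Fixed network | Upper bound | Matching lower bound |
|---|---|---|---|
| Inertial method [1] | Undirected | $\chi\sqrt\kappa$ | Not given |
| Accelerated method [3] | Undirected | $\sqrt{\chi\kappa}$ | Some network for each $\chi$ |
| Nesterov's method with exact sums over trees | Strongly connected | $D\sqrt\kappa$ | Some networks |
| DSIA | Strongly connected | $D+\bar D\sqrt\kappa$ | Every network, within $O(\log n)$ |

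Section II gives the model and the SDP. Section III treats arbitrary networks, and Section IV treats fixed ones. Section V works out three examples, and Section VI concludes. The theorems are proved in the appendices.

*Notations:* Norms are Euclidean unless marked otherwise. Matrices act blockwise on tuples of vectors. We write $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $[s]_+=\max\{s,0\}$. The average over agents $j$ is denoted by $\operatorname{av}_j$.

## II. Graph Theory, Resource Allocation Problem and a Semidefinite Program

### A. Graph Theory

A network is a sequence of digraphs $\mathcal G_0,\mathcal G_1,\ldots$ on $n\ge2$ agents. An *event* is a pair $(i,t)$ of an agent and a round. Set $(j,t)\prec(i,t+1)$ if $j=i$ or if $j\to i$ is a link of $\mathcal G_t$, and extend $\prec$ by transitivity.

Suppose that the network is fixed and strongly connected. Let $\mathrm d(j,i)$ be the distance from $j$ to $i$, and put

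$$D=\max_{i,j}\mathrm d(j,i),\qquad \bar D^2=\frac1{n^2}\sum_{i,j}\mathrm d(j,i)^2 .$$

Call $\phi\in\mathbb R^n$ *admissible* if $\phi_i-\phi_j\le1$ on every link $j\to i$. The functions $\mathrm d(S,\cdot)$ and $-\mathrm d(\cdot,S)$ are admissible for any nonempty set $S$. Let $\sigma^2$ be the largest value of

$$\operatorname{Var}\phi=\frac1n\|\Pi\phi\|^2=\frac1{n^2}\sum_{i,j}[\phi_i-\phi_j]_+^2$$

over admissible $\phi$. This is a directed version of the spread constant of Alon, Boppana and Spencer [17]. The variance is convex and the constraints are totally unimodular, so some maximizer takes values in $\{0,\ldots,D\}$.

*Lemma 1:* $\sigma\le\bar D\le14\sigma\lceil\log_2n\rceil$.

*Proof:* The first inequality follows from $\phi_i-\phi_j\le\mathrm d(j,i)$. For the second we use the region growing of Leighton and Rao [18]. Put $\ell=\lceil\log_2n\rceil$. We claim that some agent $o$ has more than $n/4$ agents in both its out-ball and its in-ball of radius $4\sigma\ell$.

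Otherwise, after reversing all links if necessary, at least $n/2$ agents have such an out-ball of size at most $n/4$. Start with $S=T=\emptyset$. While $|T|<n/2$, pick one of these agents outside $T$, and let $B_j$ be its out-ball of radius $4\sigma j$. Some $j<\ell$ satisfies $|B_{j+1}\setminus T|\le2|B_j\setminus T|$. Add $B_j\setminus T$ to $S$, and then add $B_{j+1}$ to $T$.

At the end, $|S|\ge n/4$ and $|T|<3n/4$. Every agent outside $T$ is at distance more than $4\sigma$ from $S$. Hence $\operatorname{Var}\mathrm d(S,\cdot)>\sigma^2$, a contradiction.

Each of $\mathrm d(o,\cdot)$ and $\mathrm d(\cdot,o)$ has variance at most $\sigma^2$ and is at most $4\sigma\ell$ on a quarter of the agents. Its mean is therefore at most $4\sigma\ell+2\sigma$, and its root mean square is at most $4\sigma\ell+3\sigma$. The triangle inequality through $o$ finishes the proof. □

### B. Problem and Minimax Errors

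Agent $i$ has a demand $x_i^0\in\mathbb R^p$ for $p$ resource types. The RAP is

$$\min\ f(x)=\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\qquad\sum_ix_i=\sum_ix_i^0. \tag{1}$$

A feasible $x^*$ is optimal exactly when all $\nabla f_i(x_i^*)$ equal a common price $\pi^*$.

*Assumption 1:* Each $f_i$ is convex and has an $l$-Lipschitz gradient.

*Assumption 2:* Each $f_i$ is $\mu$-strongly convex, and $\kappa=l/\mu\ge2$.

*Assumption 3:* The network is fixed and strongly connected.

*Definition 1:* A $k$-round algorithm, $k\ge1$, chooses a point at every event $(i,t)$ with $0\le t\le k$. For $t<k$ it receives the value and gradient of $f_i$ at that point. The point chosen at an event $a$ is any measurable function of a shared random seed and of the answers at the events $b\prec a$. The points chosen at $t=k$ form the output $x^k$, which must be feasible. The algorithm may depend on the network, on $p$, on $x^0$ and on the parameters of the cost class.

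Queries need not be feasible. Several queries between two exchanges are modeled by rounds without links.

Let $B$ be any matrix with $n$ rows and $\mathbf 1^TB=0$. The choice $B=L$ is the parametrization of [1], and $B=\Pi$ gives the Euclidean distance. Under Assumption 1, define

$$\mathcal E_k(B)=\frac1{lR^2}\sup_p\ \inf_{\rm alg}\ \sup_f\ \mathbb E\Big[f(x^k)-\min_{\|z\|\le R}f(x^0+Bz)\Big]_+ .$$

Define $\mathcal E_k^*$ in the same way for the error $f(x^k)-f^*$, over the instances that have a minimizer with $\|x^*-x^0\|\le R$. Let $\mathcal E_k^\kappa$ be the latter quantity when Assumption 2 is also imposed. By scaling and translation, none of these depends on $l$, $R$ or $x^0$. In all proofs we take $x^0=0$.

### C. The Semidefinite Program

*Definition 2:* Vectors $g_a$ in a Euclidean space, indexed by events, form a *causal system* if

$$\langle g_a,g_b-g_{b'}\rangle=0\qquad\text{whenever }b\prec a\text{ and }b'\prec a. \tag{2}$$

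Only differences appear in (2), because a common shift of all marginal costs does not change (1). Put

$$\Delta_{i,t}=g_{i,t}-g_{i,t-1},\qquad c_{i,t}=\frac12\sum_{s=t+1}^k\|\Delta_{i,s}\|^2,$$

and define

$$\Theta_k(B)=\sup\Big\{\sum_i\min_{0\le t\le k}\big[-\langle g_{i,t},(Bz)_i\rangle-c_{i,t}\big]\ :\ g\text{ causal},\ \|z\|\le1\Big\}. \tag{3}$$

With one scalar variable for each minimum, (3) is an SDP in the Gram matrix of the $g_a$ and the blocks of $z$. Its value lies in $[0,\infty]$.

*Lemma 2:* Suppose $\Theta_k(B)<\infty$. There are weights $\alpha_{i,t}\ge0$ with $\sum_t\alpha_{i,t}=1$, and a matrix $K=(K_{ab})$ supported on $b\prec a$, with the following properties. Put $A_{i,t}=\sum_{s\le t}\alpha_{i,s}$ and

$$Q(g)=\frac12\sum_i\sum_{t=1}^kA_{i,t-1}\|\Delta_{i,t}\|^2+\sum_{b\prec a}K_{ab}\langle g_a,g_b\rangle .$$

Then all vectors $g$ and $z$, causal or not, satisfy

$$-\sum_{i,t}\alpha_{i,t}\langle g_{i,t},(Bz)_i\rangle-Q(g)\le\Theta_k(B)\|z\|^2. \tag{4}$$

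Every row and every column of $K$ sums to zero, and row $(i,t)$ vanishes if $A_{i,t}=0$.

*Proof:* A small multiple of the identity is a strictly feasible Gram matrix, so the dual optimum is attained without a gap. The multipliers of the minima are the $\alpha_{i,t}$. The multipliers of (2) combine into a matrix $K$ with zero row sums. Dual feasibility is (4).

Taking $z=0$ shows that $Q\ge0$. Adding one vector $v$ to all $g_a$ changes $Q$ by $\langle v,\sum_{a,b}K_{ab}g_b\rangle$, so the column sums must vanish. If $A_{i,t}=0$, then $g_{i,t}$ is absent from the first sum in $Q$. Thus $Q$ is affine in $g_{i,t}$, and its coefficients must vanish. □

## III. Distributed Inertial Algorithm and Minimax Rate on Arbitrary Networks

### A. Distributed Causal Inertial Algorithm (DCIA)

With the coefficients of Lemma 2, agent $i$ runs

$$A_{i,t}(x_i^t-x_i^0)=A_{i,t-1}(x_i^{t-1}-x_i^0)-\frac1l\sum_{(j,s)\prec(i,t)}K_{(i,t),(j,s)}\nabla f_j(x_j^s) \tag{5}$$

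for $t=1,\ldots,k$, with $x_i^t=x_i^0$ when $A_{i,t}=0$. This way of reading a method from dual multipliers follows [13]. In the distributed setting it also produces exact feasibility.

*Theorem 1:* Under Assumption 1, if $\Theta_k(B)<\infty$, the output of DCIA is feasible and satisfies, in every dimension $p$ and for every $z$,

$$f(x^k)-f(x^0+Bz)\le\Theta_k(B)\,l\|z\|^2 .$$

*Proof:* See Appendix A. □

*Remark 1:* The coefficients are computed once from the network, $k$ and $B$. Implementing (5) may require relaying many gradients over one link. Section IV avoids this on fixed networks.

### B. Lower Bound for All Distributed Algorithms

An arbitrary solution of (3) need not define a function that hides its later pieces. We first change it into one that does, at a constant loss. Call a causal system *nonacute* if $\langle\Delta_{i,s},\Delta_{i,t}\rangle\le0$ for every $i$ and all $s\ne t$.

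*Lemma 3:* If a feasible point of (3) has value $V$, then there is a nonacute feasible point $(\hat g,\hat z)$ with

$$\sum_i\min_t\Big[-\langle\hat g_{i,t},(B\hat z)_i\rangle-\hat c_{i,t}-\tfrac12\|\hat g_{i,t}-\hat g_{i,k}\|^2\Big]\ge\frac V{12}. \tag{6}$$

*Proof:* Let $W_a$ be the span of $g_b-g_{b'}$ over $b,b'\preceq a$, and let $W_a^-$ be the span over $b,b'\prec a$. For $a=(i,t)$ with $t<k$, let $\xi_a$ be the projection of $g_a$ onto $W_a$. For $t=k$, let $\xi_a=0$. Put $m_a=g_a-\xi_a$ and

$$\hat g_a=\frac{m_a\oplus\xi_a}{6\sqrt2},\qquad\hat z=\frac{z\oplus z}{\sqrt2}.$$

Both $m_a$ and $\xi_a$ are orthogonal to $W_a^-$. For $b,b'\prec a$, both $\xi_b$ and $m_b-m_{b'}$ belong to $W_a^-$. Hence $\hat g$ is causal. Moreover,

$$\langle\hat g_{i,t},(B\hat z)_i\rangle=\tfrac1{12}\langle g_{i,t},(Bz)_i\rangle .$$

Fix an agent, omit its index, and put $\nu_s=m_s-m_{s-1}$. For $r<s$, the vectors $\nu_r,\xi_r$ lie in $W_r$, while $m_s,m_{s-1},\xi_s$ are orthogonal to $W_r$. So the $\nu_s$ are mutually orthogonal, and so are the $\xi_s$. It follows that $\hat g$ is nonacute, and that

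$$\|\Delta_s\|^2=\|\nu_s+\xi_s\|^2+\|\xi_{s-1}\|^2 .$$

Using $\xi_k=0$ and $\|\nu_s\|^2\le2\|\nu_s+\xi_s\|^2+2\|\xi_s\|^2$, we get

$$\hat c_t+\tfrac12\|\hat g_t-\hat g_k\|^2=\frac1{72}\sum_{s>t}\big(\|\nu_s\|^2+\|\xi_{s-1}\|^2\big)\le\frac3{72}\sum_{s>t}\|\Delta_s\|^2=\frac{c_t}{12}.$$

This proves (6). □

Now let $g$ be a nonacute causal system in a Euclidean space $E$, for the rounds $0,\ldots,k'$ with $k'\ge k$. Put $q_{i,t}=g_{i,t}-g_{i,0}$. Choose $\Omega>0$ and numbers $\beta_{i,t}$ with

$$\beta_{i,t}-\beta_{i,t-1}<\langle\Delta_{i,t},q_{i,t-1}\rangle. \tag{7}$$

In the spirit of [12], [14], define

$$F_i(x)=\langle g_{i,0},x\rangle+\min_{\|w\|\le\Omega}\Big\{\max_{0\le t\le k'}\big[\beta_{i,t}+\langle q_{i,t},w\rangle\big]+\tfrac12\|x-w\|^2\Big\}. \tag{8}$$

This is a linear function plus a Moreau envelope, so it is convex and 1-smooth. Its gradient is $g_{i,0}+x-w$, where $w$ is the minimizer.

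Let $e\perp E$ be a unit vector, and let $U:E\oplus\mathbb Re\to\mathbb R^p$ be a uniformly random linear isometry, as in [16], [19]. Define $f_i$ on $\mathbb R^p$ by (8), with each $g_a$ replaced by $U(g_a+\Lambda e)$. The large common price $\Lambda Ue$ has no effect on the total cost of a feasible allocation. Its role is to make only differences of gradients informative. For $x\in E$,

$$f_i(Ux)=F_i(x),\qquad\nabla f_i(Ux)=U(\nabla F_i(x)+\Lambda e). \tag{9}$$

*Lemma 4:* For every $\delta>0$ there are $\Lambda$ and $p$ with the following property. For any fixed $\mu\ge0$, let any $k$-round algorithm run on the costs $f_i+\frac\mu2\|\cdot\|^2$, and let $x_{i,t}$ be the points it chooses. With probability at least $1-\delta$,

$$|\langle Ug_{i,r},x_{i,t}\rangle|\le\delta\|x_{i,t}\|\qquad\text{for all }i,\quad t\le k,\quad t\le r\le k'. \tag{10}$$

*Proof:* Let $\eta>0$ be the least slack in (7). We may assume $2\delta(\Omega+\max\|q_{i,t}\|)\le\eta$. Consider an ideal run, in which the query at $(i,t)$ is answered with the maximum in (8) restricted to the pieces $0,\ldots,t$.

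In the ideal run, the point chosen at $a=(i,t)$ depends only on the seed and on the restriction of $U$ to

$$V_a=\operatorname{span}\{g_b+\Lambda e:b\prec a\}.$$

For $r\ge t$, causality shows that $\langle g_{i,r},g_b\rangle$ has one value $\rho$ for all $b\prec a$. Take $\rho=0$ if there is no such $b$. Then $v=g_{i,r}-(\rho/\Lambda)e$ is orthogonal to $V_a$.

Given the seed and this restriction, $Uv$ is uniform on a sphere in $(UV_a)^\perp$. Its inner product with a fixed unit vector has second moment at most $\|v\|^2/(p-\dim E-1)$. Take first $\Lambda$ and then $p$ large. Chebyshev's inequality and a union bound give (10) for the ideal run with probability at least $1-\delta$.

It remains to show that, on this event, the ideal answers are the true ones. Omit $i$ and $U$. Let $w$ be the minimizer in the restricted problem at the query $x=x_{i,t}$. Optimality gives

$$w=\gamma(x-\bar q),\qquad0<\gamma\le1,\qquad\bar q\in\operatorname{conv}\{q_0,\ldots,q_t\}.$$

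For $r>t$, the value of piece $r$ at $w$ minus that of piece $r-1$ is at most

$$-\eta+\langle\Delta_r,q_{r-1}-\gamma\bar q\rangle+\gamma\langle\Delta_r,x\rangle .$$

The middle term is nonpositive, because $q_{r-1}-\gamma\bar q$ is a nonnegative combination of $\Delta_1,\ldots,\Delta_{r-1}$. The last term is at most $2\delta\gamma\|x\|\le2\delta(\Omega+\|\bar q\|)\le\eta$. Thus no later piece exceeds piece $t$ at $w$. Hence $w$ also solves the full problem, and the values and gradients agree. By induction over the rounds, the two runs coincide. □

*Theorem 2:* For every network, every $k\ge1$ and every $B$ with $\mathbf 1^TB=0$,

$$\tfrac1{12}\Theta_k(B)\le\mathcal E_k(B)\le\Theta_k(B), \tag{11}$$

$$\tfrac1{100}\min\{\Theta_k(\Pi),\tfrac12\}\le\mathcal E_k^*\le\min\{\Theta_k(\Pi),\tfrac12\}. \tag{12}$$

*Proof:* See Appendix B. □

*Remark 2:* Both sides use the same number of rounds, and no connectivity is assumed. In high dimension, nonlinear processing, function values and randomization together improve on the best linear method by at most a constant factor, whatever the network.

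## IV. Distributed Inertial Algorithm With Short Messages on Fixed Networks

Assumption 3 holds throughout this section.

### A. Distributed String Inertial Algorithm (DSIA)

Choose a hub $o$, and put

$$r_i=1+\max\{\mathrm d(o,i),\mathrm d(i,o)\},\qquad\bar r^2=\operatorname{av}_ir_i^2,\qquad\omega_i=17\bar r^2/r_i .$$

Averaging over $o$ shows that some hub has $\bar r\le1+\sqrt2\bar D\le3\bar D$. We use such a hub.

Each agent is tied to the hub by a virtual string of $r_i$ springs of stiffness $\omega_i$. A disturbance crosses the string no faster than a message crosses the network. Modeling a delay by a physical line goes back to Anderson and Spong [20]. Here the stiffness is chosen so that every string has about the same total mass.

One *stage* takes a feasible anchor $\check x$, a feasible point $\hat x$ and an integer $N\ge1$. Scale so that $l=1$, and translate so that $\check x=0$. As in a method of multipliers, the stage uses a price estimate, $\pi=\operatorname{av}_i\nabla f_i(\hat x_i)$. Define

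$$\Phi(y)=\sum_i\Big[f_i(y_{i,0})-\langle\pi,y_{i,0}\rangle+\frac{\omega_i}2\sum_{s=1}^{r_i}\|y_{i,s}-y_{i,s-1}\|^2\Big],\qquad\mathcal Y=\Big\{y:\sum_iy_{i,r_i}=0\Big\}.$$

Let $M$ be diagonal, with entries $4\omega_i+1$ at $(i,0)$ and $4\omega_i$ at $(i,s)$ for $s\ge1$. Let $\tau_0=1$, and let $\tau_{t+1}>0$ solve $\tau_{t+1}^2-\tau_{t+1}=\tau_t^2$. Starting from $y^0=v^0=0$, run

$$\begin{cases}\tilde y^t=v^t-M^{-1}\nabla\Phi(v^t),\\ u^t=\sum_j\tilde y^t_{j,r_j}\big/\sum_jr_j,\\ y^{t+1}_{i,s}=\tilde y^t_{i,s}-\mathbf 1_{\{s=r_i\}}\,r_iu^t,\\ v^{t+1}=y^{t+1}+\frac{\tau_t-1}{\tau_{t+1}}(y^{t+1}-y^t)\end{cases} \tag{13}$$

for $t=0,\ldots,N-1$. The stage returns the feasible point $x^+_i=y^N_{i,0}-\operatorname{av}_jy^N_{j,0}$.

*Lemma 5:* A stage can be executed exactly in $N+O(D)$ rounds, with at most two vectors of $\mathbb R^p$ per link and round.

*Proof:* String $i$ is a linear recursion with two inputs. The input $\nabla f_i(v^t_{i,0})-\pi$ enters at one end, and $u^t$ enters at the other. An input advances by one spring per iteration. Consequently the query $v_{i,0}^t$ depends only on earlier gradients of agent $i$ and on $u^s$ with $s<t-r_i$. These values arrive in time if the hub sends $u^s$ down a shortest-path tree in round $s$.

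By linearity, $\tilde y^t_{j,r_j}$ is the sum of a response to $u^0,\ldots,u^{t-1}$ and a response to the gradient inputs of agent $j$. The hub computes the first response itself. The second uses only gradients from iterations up to $t-r_j$, and it is zero for $t<r_j$. In round $t-\mathrm d(j,o)$, agent $j$ adds it to the partial sums received from its children in a shortest-path tree toward $o$, and forwards the total. The hub therefore knows $u^t$ in round $t$.

The two averages defining $\pi$ and $x^+$ take $O(D)$ further rounds. □

*Lemma 6:* Under Assumption 1, every minimizer $x^*$ satisfies

$$f(x^+)-f^*\le\frac{548\,l\,\bar r^2\|\check x-x^*\|^2}{N^2}+\frac18\big(f(\hat x)-f^*\big). \tag{14}$$

*Proof:* The function $\Phi$ is convex and 1-smooth in $\|\cdot\|_M$, and (13) is FISTA [21] on $\mathcal Y$ in that norm. Every $w\in\mathcal Y$ satisfies

$$\Phi(y^{t+1})\le\Phi(w)+\tfrac12\|w-v^t\|_M^2-\tfrac12\|w-y^{t+1}\|_M^2 .$$

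For any $y\in\mathcal Y$, insert $w=y^t+(y-y^t)/\tau_t$, use convexity, multiply by $\tau_t^2$ and sum over $t$. Since $\tau_{N-1}\ge N/2$, this gives $\Phi(y^N)\le\Phi(y)+2\|y\|_M^2/N^2$.

Choose the unstretched strings $y_{i,s}=x_i^*$. Then $\Phi(y)=f^*$ and $\|y\|_M^2\le137\bar r^2\|x^*\|^2$.

Put $x_i=y^N_{i,0}$ and $\bar x=\operatorname{av}_ix_i$. The Lagrangian gap $G(x)=f(x)-f^*-\langle\pi^*,\sum_ix_i\rangle$ is nonnegative and 1-smooth, so $\|\nabla G\|^2\le2G$. The stretches of all the springs sum to $-n\bar x$, and $\sum_ir_i/\omega_i=n/17$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\Phi(y^N)-f^*&\ge G(x)+n\langle\pi^*-\pi,\bar x\rangle+\tfrac{17}2n\|\bar x\|^2\\&\ge G(x)+\tfrac n2\|\bar x\|^2-\tfrac n{32}\|\pi^*-\pi\|^2 .\end{aligned}$$

Finally, $n\|\pi^*-\pi\|^2\le\|\nabla G(\hat x)\|^2\le2G(\hat x)$, and smoothness gives $G(x^+)\le2G(x)+n\|\bar x\|^2$. Since $G=f-f^*$ at feasible points, (14) follows. □

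DSIA repeats stages, with $\hat x$ equal to the previous output, and initially to $x^0$. For convex costs, stage $j\ge1$ uses $\check x=x^0$ and $N=2^j$. For strongly convex costs, every stage uses $\check x=\hat x$ and $N=\lceil94\bar r\sqrt\kappa\rceil$.

*Theorem 3:* Suppose that Assumptions 1 and 3 hold, $\|x^0-x^*\|\le R$ and $0<\varepsilon\le1/2$. In every dimension, DSIA returns a feasible allocation with error at most $\varepsilon lR^2$ in

$$O\big(\bar D/\sqrt\varepsilon+D\log2D\big)$$

rounds. If Assumption 2 also holds, it does so in

$$O\big((D+\bar D\sqrt\kappa)\log(1/\varepsilon)\big)$$

rounds. The implied constants are absolute.

*Proof:* See Appendix C. □

### B. Lower Bounds on Every Fixed Network

Let $\phi$ be admissible with values in $\{0,\ldots,\ell\}$. Take orthonormal vectors $e_s,e'_s$ for $1-\ell\le s\le k'$, and define

$$g_{i,t}=\sum_{s>t-\phi_i}e_s+\sum_{s>t}e_s',\qquad0\le t\le k'. \tag{15}$$

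*Lemma 7:* The system (15) is causal, and the increments of each agent are orthogonal. Moreover,

$$\Theta_k(B)\ge\frac{\|B^T\phi\|^2}{8nk(k+\ell)}. \tag{16}$$

*Proof:* If $b=(j,s)\prec a=(i,t)$, then $s<t$ and $s-\phi_j\le t-\phi_i$. Hence $\langle g_a,g_b\rangle=\|g_a\|^2$, which gives (2). The increments are $\Delta_{i,t}=-e_{t-\phi_i}-e_t'$.

Take $k'=k$ and $\zeta=\sum_s(e_s-e_s')$. Then $\langle g_{i,t},\zeta\rangle=\phi_i$ and $\|\zeta\|^2=2(k+\ell)$. Let $z$ be the unit vector in the direction of $-(B^T\phi)\otimes\zeta$. For $\gamma\ge0$, the point $(\gamma g,z)$ has value at least

$$\frac{\gamma\|B^T\phi\|}{\sqrt{2(k+\ell)}}-nk\gamma^2 .$$

Maximizing over $\gamma$ gives (16). □

*Theorem 4:* Under Assumption 3, the following hold.

(a) If $\mathcal E_k^*\le\varepsilon<1/200$, then $k\ge\sigma/(29\sqrt\varepsilon)-D$.

(b) For each $\kappa\ge2$ there is $c>0$, depending only on the network and $\kappa$, such that for all $k\ge1$,

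$$\mathcal E_k^\kappa\ge c\,e^{-k/T},\qquad T=\max\Big\{\frac{\sigma\sqrt\kappa}{10},\ \frac D{8\ln2n}\Big\}.$$

Thus, by Lemma 1, both bounds of Theorem 3 are optimal among dimension-free guarantees within a factor $O(\log n)$ as $\varepsilon\to0$.

*Proof:* See Appendix D. □

*Remark 3:* DSIA can lose this logarithm, for example on bounded-degree expanders, where $\chi=O(1)$ and $\bar D$ has order $\log n$. The characterization in Theorem 2 has no such loss. Unlike the methods of [1], our algorithms may query infeasible points. The lower bounds apply to both kinds of method.

## V. Examples

*Example 1: Radial networks.* Let the network be an undirected tree with centroid $o$. The branches at $o$ can be split into two groups, each containing at most $2n/3$ agents. Let $\phi=\mathrm d(o,\cdot)$ on the group with the larger sum of squared distances, and let $\phi=0$ elsewhere. Then

$$\sigma^2\ge\tfrac13\operatorname{av}_i\phi_i^2\ge\tfrac16\operatorname{av}_i\mathrm d(o,i)^2\ge\bar D^2/24 .$$

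So on every tree, the dimension-free complexity for convex costs has order exactly $\bar D/\sqrt\varepsilon$ for small $\varepsilon$.

*Example 2: One long feeder.* Attach a path with $m$ links to the center of a star with $m^3$ leaves. Here $D=m+1$ and $\bar D\le2\sqrt2$. Let $v$ be the distance from the center along the path, and zero on the star. Every weighted Laplacian on this graph satisfies $v^TLv\le m\lambda_{\max}$, while $\|\Pi v\|^2\ge m^3/12$. Hence $\chi\ge m^2/12$ for every choice of weights.

The spectral and diameter bounds are therefore of order at least $m\sqrt\kappa\log(1/\varepsilon)$. DSIA needs $O((m+\sqrt\kappa)\log(1/\varepsilon))$ rounds. For $\kappa\ge m^2$, this gains a factor of order $n^{1/3}$.

*Example 3: The parametrization of [1].* Every zero-one vector is admissible. Averaging (16) over these vectors gives

$$\Theta_k(L)\ge\frac{\|L\|_F^2}{32nk(k+1)} .$$

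Thus, in the sense of $\mathcal E_k(L)$, the exponent 2 in [1] cannot be improved on any connected undirected network.

Now consider the directed ring $i\to i+1$ on $\{0,\ldots,n-1\}$, with $(Lv)_i=v_i-v_{i-1}$. We claim that

$$\frac1{128k}\le\Theta_k(L)\le\frac8k\qquad(2\le k\le n).$$

For the lower bound take $\phi_i=i\bmod k$. It drops by $k-1$ at least $n/(2k)$ times, so $\|L^T\phi\|^2\ge nk/8$, and (16) applies.

For the upper bound, stack a causal system over the agents. Condition (2) gives $\langle g_{t+1},Lg_t\rangle=0$. Since $\|L^Tv\|^2=\|Lv\|^2=2\langle v,Lv\rangle$, we obtain $\|L^Tg_t\|\le2\|\Delta_{t+1}\|$. Suppose that a feasible point has value $V>0$, and put $C_t=V+\sum_ic_{i,t}$. For $t<k$ we have $C_t\le2\|\Delta_{t+1}\|$, so $C_t-C_{t+1}\ge C_t^2/8$. Hence $1/C_{t+1}\ge1/C_t+1/8$, and $V=C_k\le8/k$.

So the rate $O(1/k^2)$ in this parametrization does not extend to directed rings with a constant independent of $n$.

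## VI. Conclusion

We have shown that one SDP determines the dimension-free minimax error of smooth convex RAP on every network, up to an absolute constant, and that a linear method attains it. On fixed strongly connected networks, the factor multiplying the accelerated term is the root-mean-square distance, up to $O(\log n)$, and short messages suffice. The lower bounds do not cover a fixed small number of resource types. Local constraints, and the removal of the logarithm while keeping messages short, are left open here.

## Appendix A: Proof of Theorem 1

Take $l=1$, and put $g_{i,t}=\nabla f_i(x_i^t)$ and $u=Bz$. By Lemma 2, (5) also holds when $A_{i,t}=0$. Sum (5) over all events. Since $A_{i,k}=1$ and the columns of $K$ sum to zero, $\sum_ix_i^k=0$.

Convexity and smoothness [22, Theorem 2.1.5] give

$$f_i(x_i^t)\le f_i(x_i^{t-1})+\langle g_{i,t},x_i^t-x_i^{t-1}\rangle-\tfrac12\|\Delta_{i,t}\|^2,\qquad t\ge1,$$

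$$f_i(x_i^t)\le f_i(u_i)+\langle g_{i,t},x_i^t-u_i\rangle,\qquad t\ge0 .$$

Multiply these by $A_{i,t-1}$ and $\alpha_{i,t}$, respectively, and sum over $i$ and $t$. The function values telescope. The terms $\langle g_{i,t},A_{i,t}x_i^t-A_{i,t-1}x_i^{t-1}\rangle$ are given by (5). Therefore

$$f(x^k)-f(u)\le-\sum_{i,t}\alpha_{i,t}\langle g_{i,t},u_i\rangle-Q(g),$$

and (4) completes the proof. □

## Appendix B: Proof of Theorem 2

The upper bounds follow from Theorem 1 and from $f(x^0)-f^*\le lR^2/2$. For the lower bounds, take a feasible point of (3) with value $V>0$, apply Lemma 3, and drop the hats.

Fix $0<\eta<V/(12nk)$. Put $u=Bz$, $k'=k$ and

$$\beta_{i,t}=c_{i,t}+\eta(k-t)+\tfrac12\|q_{i,t}\|^2 .$$

Then (7) holds with slack $\eta$. Choose $\Omega>\max_i\|u_i-q_{i,k}\|$, and let $F(x)=\sum_iF_i(x_i)$. Inserting $w=u_i-q_{i,k}$ in (8) and using (6) yields

$$F(u)\le-V/12+nk\eta<0. \tag{17}$$

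Dropping the ball constraint and all pieces but one yields

$$F_i(x)\ge c_{i,t}+\eta(k-t)+\langle g_{i,t},x\rangle. \tag{18}$$

The same bound holds for $f_i$, with $U(g_{i,t}+\Lambda e)$ in place of $g_{i,t}$.

*Proof of (11).* The output is feasible, so the terms containing $\Lambda$ cancel. By (18) with $t=k$ and Lemma 4, with probability at least $1-\delta$,

$$f(x^k)\ge-\delta\sqrt n\,\|x^k\| .$$

The constraint $\|w\|\le\Omega$ makes $f$ grow quadratically. Hence $f\ge0$ at all feasible points outside a ball of some radius $\Omega'$, which does not depend on $U$, $\Lambda$ or $p$. With the same probability,

$$f(x^k)\ge-\delta\sqrt n\,\Omega'. \tag{19}$$

By (9), the comparison point $(Uu_i)_i$ has cost $F(u)$. Average over $U$, and let $\delta\to0$ and then $\eta\to0$. This gives $\mathcal E_k(B)\ge V/12$. Now take the supremum over $V$.

*Proof of (12).* Let $B=\Pi$, so that $\|u\|\le1$. The function $F$ is coercive, and $F(0)>0$ by (18). Therefore

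$$\theta=\max\Big\{-\frac{F(x)}{\|x\|^2}:x\in E^n\setminus\{0\},\ \sum_ix_i=0\Big\}$$

is attained at some $v$. By (17), $\theta\ge V/12-nk\eta>0$.

Let $\tilde F=F+\frac\theta2\|\cdot\|^2$, with feasible minimizer $x^*$. The point $v$ minimizes $F+\theta\|\cdot\|^2$ on the feasible subspace, so $\Pi\nabla\tilde F(v)=-\theta v$. Strong convexity gives $\|x^*-v\|\le\|v\|$. Hence

$$\|x^*\|\le2\|v\|,\qquad\tilde F(x^*)\le\tilde F(v)=-\tfrac\theta2\|v\|^2 .$$

Run the algorithm on the $(1+\theta)$-smooth costs $f_i+\frac\theta2\|\cdot\|^2$. By (9), their minimizer is $(Ux_i^*)_i$. Lemma 4 again gives (19), and the added quadratic is nonnegative. Taking $R=2\|v\|$ and letting $\delta\to0$, we obtain

$$\mathcal E_k^*\ge\frac\theta{8(1+\theta)} .$$

The right side increases with $\theta$. Letting $\eta\to0$ gives

$$\mathcal E_k^*\ge\frac{V}{8(12+V)}\ge\frac1{100}\min\{V,\tfrac12\}.$$

Now take the supremum over $V$. □

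## Appendix C: Proof of Theorem 3

Let $G_j$ be the error after stage $j$. We have $G_0\le lR^2/2$.

For convex costs, (14) and induction give $G_j\le1096\,l\bar r^2R^24^{-j}$. Put $X=\bar r\sqrt{1096/\varepsilon}$. Then $\lceil\log_2X\rceil$ stages suffice. By Lemma 5 they take $O(X+D\ln X)$ rounds. Since $D\ln X\le X+D\ln D$ and $\bar r\le3\bar D$, the first bound follows.

For strongly convex costs, $\|\hat x-x^*\|^2\le2(f(\hat x)-f^*)/\mu$. With $N\ge94\bar r\sqrt\kappa$, (14) gives $G_j\le G_{j-1}/4$. Each stage takes $O(D+\bar D\sqrt\kappa)$ rounds. □

## Appendix D: Proof of Theorem 4

(a) Apply (16) with $B=\Pi$ and a maximizer $\phi$ of the variance. Together with (12), this gives $k(k+D)\ge\sigma^2/(800\varepsilon)$, which implies the claim.

(b) Put $\mu=1/(\kappa-1)\le1$. We use the costs $f_i+\frac\mu2\|\cdot\|^2$, whose condition number is $\kappa$. Choose an admissible $\phi$ with values in $\{0,\ldots,D\}$, and $\lambda>0$, such that

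$$\operatorname{av}_je^{\lambda\phi_j/2}\cdot\operatorname{av}_je^{-\lambda\phi_j/2}\ge(1+\mu)^2. \tag{20}$$

There are two such choices.

- The left side is the average of $\cosh(\lambda(\phi_i-\phi_j)/2)$, so it is at least $1+\lambda^2\operatorname{Var}\phi/4$. Thus a maximizer of the variance works with $\lambda=5/(\sigma\sqrt\kappa)$.
- If $\phi=\mathrm d(j,\cdot)$ attains $D$, the left side is at least $e^{\lambda D/2}/n^2$. Thus $\lambda=4\ln(2n)/D$ works.

The better choice has $2\lambda=1/T$. As in Nesterov's classical bound [22], we now build an instance whose minimizer has a geometric tail.

*The instance.* Let $\epsilon_0=\frac12e^{-\lambda(k+1+2D)}$. Define $h_i(t)=1$ for $t\le0$, and

$$h_i(t)=\big[e^{-\lambda(t+2D-\phi_i/2)}-\epsilon_0\big]_+,\qquad t\ge1 .$$

Each $h_i$ is nonincreasing, and $h_i(k+1)\ge\epsilon_0$. Choose $k'>k$ with $h_i(k')=0$ for all $i$, and take the system (15) with $\ell=D$. Put

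$$\bar q_i=\sum_{t=1}^{k'}h_i(t)\Delta_{i,t},\qquad\bar g_i=g_{i,0}+\bar q_i,\qquad x^*=-\frac1\mu\Pi\bar g,\qquad w_i=x_i^*-\bar q_i .$$

The coordinates of $\bar g_i$ along $e_s$ and $e_s'$ are $1-h_i(s+\phi_i)$ and $1-h_i(s)$. Hence

$$\|x^*\|^2\le\frac{n(2D+1/\lambda)}{\mu^2}, \tag{21}$$

$$\mu\langle\Delta_{i,t},w_i\rangle=\operatorname{av}_jh_j(t-\phi_i+\phi_j)+\operatorname{av}_jh_j(t)-2(1+\mu)h_i(t). \tag{22}$$

For every $s\ge1-D$ we have $h_j(s)\ge e^{-\lambda(s+2D-\phi_j/2)}-\epsilon_0$. By the arithmetic–geometric mean inequality and (20), the two averages in (22) sum to at least

$$2(1+\mu)e^{-\lambda(t+2D-\phi_i/2)}-2\epsilon_0 .$$

Thus $\langle\Delta_{i,t},w_i\rangle\ge2\epsilon_0>0$ when $h_i(t)>0$. When $h_i(t)=0$, it is nonnegative by (22).

Set $\beta_{i,0}=0$ and

$$\beta_{i,t}=\beta_{i,t-1}-\langle\Delta_{i,t},w_i\rangle-\mathbf 1_{\{h_i(t)=0\}} .$$

These numbers decrease strictly. Since the increments are orthogonal, (7) holds. Choose $\Omega>\max_i\|w_i\|$.

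*The minimizer.* At $w_i$, the maximal pieces in (8) are piece 0 and those with $h_i(t)>0$. The vector $\bar q_i$ is a convex combination of their slopes, with weights $h_i(t)-h_i(t+1)$. Therefore $w_i$ is the minimizer in (8) at $x_i^*$, and $\nabla F_i(x_i^*)=\bar g_i$. Since $x^*$ is feasible and $\bar g_i+\mu x_i^*$ does not depend on $i$, (9) shows that $(Ux_i^*)_i$ is the optimal allocation.

*The error.* We have $\langle\Delta_{i,k+1},x_i^*\rangle\ge2h_i(k+1)\ge2\epsilon_0$ and $\|\Delta_{i,k+1}\|=\sqrt2$. On the event of Lemma 4, $|\langle U\Delta_{i,k+1},x_i^k\rangle|\le2\delta\|x_i^k\|$. Consequently

$$(\sqrt2+2\delta)\|x_i^k-Ux_i^*\|\ge2\epsilon_0-2\delta\|x_i^*\| .$$

For small $\delta$, with probability at least $1/2$, every agent is at distance at least $\epsilon_0$ from its optimal allocation. By strong convexity, the expected error is at least $\mu n\epsilon_0^2/4$. The bound (21) does not depend on $k$, so $\mathcal E_k^\kappa\ge c\,e^{-2\lambda k}$. □
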